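# Strong outliers in normal unary default logic: loops and the tractability frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong outlier of a default theory is a set of observations that is responsible for the conflict between the defaults and each member of a witness set. Angiulli, Ben-Eliyahu-Zohary and Palopoli showed that strong outliers of normal unary theories can be recognized in polynomial time when the strongly connected components of the dependency graph have bounded size. We replace size by the number of *loops*, that is, of strongly connected sets of letters. Recognition, and enumeration of strong outliers of bounded size, take polynomial time whenever there are polynomially many loops, even if the components are large and dense. We then show that (i) for every class of components closed under directed minors, recognition is polynomial if the class omits some bidirected star and NP-complete otherwise, and (ii) for an arbitrary class of components, having polynomially many loops is necessary for tractability, assuming a nonuniform exponential lower bound for circuit satisfiability. Finally, for components of bounded size, we list with polynomial delay the strong outliers of any size that contain boundedly many negative literals. This last restriction is unnecessary on acyclic theories. Unless P = NP, it cannot be dropped once components of two letters are allowed.

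## 1. Introduction

Suppose that a production line is described by rules with exceptions. An active stage normally activates the next one, and a stage may restart or halt any earlier one. Suppose also that stage 3 is reported active while stage 4 is reported idle. If the rules predict that stage 4 is active, and stop doing so when the report on stage 3 is withdrawn, then that report is an *outlier* and the report on stage 4 is its *witness*.

Angiulli et al. (2008) formalized these notions in the default logic of Reiter (1980). Recognizing an outlier is NP-complete even for normal unary (NU) theories (Angiulli et al., 2010). Angiulli et al. (2011) therefore introduced *strong* outliers. Their main theorem is that strong outliers can be recognized in polynomial time on NU theories of bounded *tightness* $c$, the size of the largest strongly connected component of the dependency graph. They list those of size at most $k$ in time $O(2^c n^{k+3})$, where $n$ is the size of the theory, and prove that recognition is NP-complete on unrestricted NU theories. We know of no later enlargement of their tractable class.

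In our example, a single rule from the last stage to the first puts the whole line in one component, so this bound is exponential. Yet the example is tractable, because every strongly connected set of stages is an interval. Our results for NU theories are as follows.

- Strong outliers can be recognized in time $O(c\nu n^2)$, where $\nu$ counts the strongly connected sets of letters after restriction to the observed letters. This is never worse than $O(2^cn^3)$ and can be exponentially better.
- Among restrictions on the shape of the components, this algorithm covers all the tractable cases. For classes closed under directed minors, this needs only P ≠ NP. For arbitrary classes it needs a hypothesis on circuit satisfiability, stated in Section 2.1.
- For bounded tightness, enumeration with polynomial delay needs a bound only on the number of negative literals of an outlier. For tightness 1 it needs no bound.

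Section 2 gives the definitions. Section 3 proves a locality property of NU theories and shows how the definition of strong outlier can evaluate a circuit. Section 4 draws the frontier for recognition, and Section 5 deals with enumeration. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Complexity theory

An algorithm for a restricted class of inputs need not test membership in that class. An enumeration algorithm has *polynomial delay* if it lists the solutions without repetition and spends polynomial time before the first, between consecutive ones, and after the last.

We shall use *backtracking with an extension test* (Read and Tarjan, 1975). To list a family of subsets of an $n$-set, decide the elements one by one. Enter a branch only if some member of the family contains the set $I$ of accepted elements and avoids the set $J$ of rejected ones. The delay is that of $O(n)$ such tests.

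Let $\mathrm{sat}(q,s)$ be the least size of a Boolean circuit that decides, from the $s$-bit description of a circuit with $q$ inputs, whether the latter is satisfiable.

**Hypothesis H.** There are no infinite set $Q$ of positive integers, constant $d$ and function $\varepsilon(q)\to0$ such that $\mathrm{sat}(q,s)\le 2^{\varepsilon(q)q}s^d$ for all $q\in Q$ and all $s\ge q$.

This is a nonuniform, almost-everywhere form of the assumption that circuit satisfiability has no $2^{o(q)}s^{O(1)}$ algorithm (see *The Primal Pathwidth ETH*, 2026). It concerns unrestricted circuits. To our knowledge, it is not contradicted by the recent subexponential algorithms for CNF formulas of bounded width (e.g., OpenAI, 2026). It is assumed only in Theorem 4.7(a).

### 2.2. Normal unary default theories

An *NU theory* is a pair $\Delta=(D,W)$ of finite sets. The set $W$ of *observations* is a consistent set of literals. The set $D$ consists of defaults $\frac{\alpha:\beta}{\beta}$, where $\beta$ is a literal and $\alpha$ is a letter or is missing. We write such a default as $\alpha\leadsto\beta$, with $\alpha=\top$ for a missing prerequisite.

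Throughout, $n$ is the size of $\Delta$, and $\neg\neg x=x$. For a set $M$ of literals, $letter(M)$ is its set of letters, and $M|_Z$ is the set of its literals whose letter is in $Z$.

A set $E$ of literals is *grounded* if it is consistent, contains $W$, and every $\ell\in E\setminus W$ has a *chain*
$$\alpha_0\leadsto\alpha_1\leadsto\dots\leadsto\alpha_j=\ell$$
of defaults with $\alpha_0\in W\cup\{\top\}$ and $\alpha_1,\dots,\alpha_j\in E$. It is *closed* if, for every default $\alpha\leadsto\beta$ with $\alpha\in E\cup\{\top\}$, it contains $\beta$ or $\neg\beta$.

We identify an extension with its set of literals, and write $\Delta\models\ell$ if every extension contains $\ell$.

**Proposition 2.1** (Kautz and Selman, 1991; Ben-Eliyahu-Zohary, 2002; see Lemma 2.5 and Proposition 3.3 of Angiulli et al., 2011). *The extensions of an NU theory are its closed grounded sets. Whether $\Delta\models\ell$ can be decided in time $O(n^2)$.*

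Every grounded set can be *completed* to an extension: while some default violates closure, add its conclusion. In particular, extensions exist.

### 2.3. Strong outliers

**Definition 2.2** (Angiulli et al., 2011). A set $L\subseteq W$ is a *strong outlier*, with *strong witness* $S$, if $\emptyset\neq S\subseteq W\setminus L$ and, for every $\ell\in S$:

1. $(D,W\setminus S)\models\neg\ell$, and
2. $(D,W\setminus(S\cup L))\not\models\neg\ell$.

*Strong Outlier Recognition* asks whether a given $L$ is a strong outlier. For fixed $k\ge1$, *Strong $k$-Outlier Existence* asks whether there is a strong outlier of size at most $k$. By Proposition 2.1, a pair $(L,S)$ can be checked in time $O(|S|n^2)$, so both problems are in NP.

### 2.4. Loops and classes of theories

The *dependency graph* of $\Delta$ has the letters as vertices. For $x\ne y$, it has an arc $(x,y)$ if $D$ contains $x\leadsto y$ or $x\leadsto\neg y$. *Component* always means strongly connected component, and the *tightness* $c$ is the largest size of a component.

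**Definition 2.3.** A *loop* of a digraph $G$ is a nonempty set of vertices that induces a strongly connected subgraph. Singletons are loops. The number of loops is $\lambda(G)$. An *observed loop* of $\Delta$ is a nonempty set $C\cap letter(W)$, where $C$ is a loop of the dependency graph. The number of observed loops is $\nu$.

The term is borrowed from logic programming (Lin and Zhao, 2004; Lee, 2005). Every loop lies in one component and $(2^j-1)/j$ is nondecreasing, so
$$c\nu\le 2^cn. \tag{1}$$

**Definition 2.4.** For a class $\mathcal C$ of digraphs, $\mathrm{NU}(\mathcal C)$ is the set of NU theories in which every component with at least two letters is isomorphic to a member of $\mathcal C$. The class *has few loops* if there is a constant $d\ge1$ such that $\lambda(G)\le|V(G)|^d$ for every strongly connected $G\in\mathcal C$.

Digraphs of bounded size have few loops. So do the digraphs on $\{1,\dots,r\}$ whose forward arcs all have the form $(i,i+1)$ and whose backward arcs are arbitrary. Indeed, a loop contains a path from its least to its greatest vertex, so it is an interval. This class includes all directed cycles, all bidirected paths, and strongly connected digraphs whose underlying graph is complete.

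Table 1 summarizes the results.

| Task on NU theories | Angiulli et al. (2011) | This paper |
|---|---|---|
| Recognition, tractable cases | bounded tightness | few loops (Th. 4.2) |
| Recognition, minor-closed $\mathcal C$ | NP-complete for the class of all digraphs | P or NP-complete (Th. 4.4) |
| Recognition, any $\mathcal C$ without few loops | not classified | not in P under H (Th. 4.7) |
| Listing, size at most $k$ | $O(2^cn^{k+3})$ | $O(c\nu n^{k+2})$ (Th. 4.2) |
| Listing, at most $k$ negative literals, fixed $c$ | not treated | polynomial delay (Th. 5.3) |
| Listing all strong outliers | not treated | polynomial delay if $c=1$; NP-hard if $c=2$ (Th. 5.3, 5.4) |

*Table 1: Results for strong outliers, with $k$ fixed.*

## 3. Computational properties of NU theories

### 3.1. The Locality Lemma

The Incremental Lemma of Angiulli et al. (2011) concerns observations with no path to a given letter. The next lemma also allows such paths, provided that each meets an observation that stays fixed. Its proof is a splitting argument in the style of Turner (1996).

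**Lemma 3.1 (Locality Lemma).** *Let $(D,W_1)$ and $(D,W_2)$ be NU theories, and let $Z$ be a set of letters with $W_1|_Z=W_2|_Z$. Suppose that every arc ending in $Z\setminus letter(W_1)$ starts in $Z$. Then the two theories entail the same literals over $Z$.*

**Proof.** Put $Z'=Z\setminus letter(W_1)=Z\setminus letter(W_2)$. Let $D'$ consist of the defaults whose conclusion has its letter in $Z'$. Their prerequisites are in $Z\cup\{\top\}$. It suffices to show, for $W\in\{W_1,W_2\}$, that the restrictions to $Z$ of the extensions of $(D,W)$ are exactly the extensions of $(D',W|_Z)$.

Let $E$ be an extension of $(D,W)$. Then $E|_Z$ is consistent, contains $W|_Z$, and is closed under $D'$. Take $\ell\in E|_Z\setminus W$ and a shortest chain $\alpha_0\leadsto\dots\leadsto\alpha_j=\ell$. None of $\alpha_1,\dots,\alpha_j$ is in $W$, so by consistency none has its letter in $letter(W)$. Going backwards from $\ell$, each default of the chain is therefore in $D'$, and $\alpha_0\in W|_Z\cup\{\top\}$. Thus $E|_Z$ is an extension of $(D',W|_Z)$.

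Conversely, let $F$ be an extension of $(D',W|_Z)$. The set $F\cup W$ is grounded in $(D,W)$. Complete it to an extension $E$. Suppose that the completion adds a literal over $Z$, and let $\alpha\leadsto\beta$ be the first default to do so. The letter of $\beta$ was undecided, so it lies in $Z'$. Hence the default is in $D'$ and $\alpha\in F\cup\{\top\}$, which contradicts the closure of $F$. So $E|_Z=F$. ∎

### 3.2. On circuit evaluation and the definition of strong outlier

We next show that an acyclic set of defaults, attached to any digraph, can test an arbitrary circuit on the loops of that digraph.

Let $G$ be a digraph with vertex set $V$. Consider a monotone circuit with inputs $y_v$ ($v\in V$) and two distinguished nodes $f_1,f_2$. A *node* is an input or a gate. Each gate is a disjunction of *terms*, and each term is a conjunction of earlier nodes. Empty disjunctions and conjunctions are allowed. For $Y\subseteq V$, let $g(Y)$ be the value of node $g$ on the characteristic vector of $Y$.

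Take as letters the vertices of $G$, two letters $b,e$, a letter $p_g$ for every node $g$, and the *guards*: $w_1$, $w_2$, and $w_{g,T}$ for every term $T$ of every gate $g$. Let $D$ consist of the following defaults:

- $u\leadsto v$, for every arc $(u,v)$ of $G$;
- $\top\leadsto p_g$ and $\top\leadsto\neg p_g$, for every node $g$;
- $p_{y_v}\leadsto v$ and $e\leadsto v$, for every $v\in V$;
- $p_g\leadsto w_{g,T}$, for every term $T$ of every gate $g$, and $p_{g'}\leadsto\neg w_{g,T}$, for every node $g'$ in $T$;
- $b\leadsto w_1$, $\;\top\leadsto w_2$, $\;p_{f_1}\leadsto\neg w_1$ and $p_{f_2}\leadsto\neg w_2$;
- $w\leadsto e$, for every guard $w$.

For $X\subseteq V$, put $N_X=\{\neg v:v\in V\setminus X\}$. For $t\in X$, let $X_t$ be the set of vertices from which $t$ is reachable in $G[X]$, including $t$.

**Lemma 3.2.** *For all $X\subseteq V$ and $t\in X$:*

*(a) $(D,N_X)\models t$ iff $f_2(X_t)=1$;*

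*(b) $(D,N_X\cup\{b\})\models t$ iff $f_1(X_t)=1$ or $f_2(X_t)=1$.*

**Proof.** We treat both statements together, and call a node true or false according to its value on $X_t$.

(If part) Let $E$ be an extension with $t\notin E$. No negation of $e$ or of a vertex of $X$ is observed or concluded by a default, so $E$ contains none of these negations. Closure now has three consequences:

- $e\notin E$, because of $e\leadsto t$;
- no guard is in $E$, because $e\notin E$;
- $p_{y_v}\notin E$ for $v\in X_t$, since otherwise $E$ would contain every vertex of a path from $v$ to $t$ in $G[X]$.

We show by induction along the circuit that $p_g\notin E$ for every true node $g$. This has just been shown for inputs. A true gate $g$ has a term $T$ all of whose nodes are true. By induction and groundedness, $\neg w_{g,T}\notin E$. Since also $w_{g,T}\notin E$, closure gives $p_g\notin E$.

Closure under $\top\leadsto w_2$ gives $\neg w_2\in E$. Hence $p_{f_2}\in E$, and $f_2$ is false. If $b$ is observed, the same argument with $w_1$ shows that $f_1$ is false.

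(Only if part) Suppose that $f_2$ is false and, in case (b), that $f_1$ is false too. Add to the observations:

- $p_g$ for every false node $g$, and $\neg p_g$ for every true node $g$;
- $\neg w$ for every guard $w$ that has a default $p_g\leadsto\neg w$ with $g$ false.

This set is grounded. Complete it to an extension $E$.

No guard $w_{g,T}$ is in $E$. Indeed, if $g$ is true then $p_g\notin E$, and if $g$ is false then $T$ has a false node, so $\neg w_{g,T}\in E$. Also $\neg w_2\in E$, and either $b\notin E$ or $\neg w_1\in E$. So $E$ contains no guard, and $e\notin E$.

A chain for $t$ would thus have to enter $V$ by a default $p_{y_v}\leadsto v$ and then follow a path in $G[X]$. But then $v\in X_t$, so $\neg p_{y_v}\in E$. Hence $t\notin E$. ∎

To pass to arbitrary circuits we use the slice technique of Berkowitz (1982).

**Lemma 3.3.** *Let $G$ be a digraph on $V$, let $\psi$ be a Boolean circuit with inputs indexed by $V$, and let $1\le m\le|V|$. One can construct in polynomial time an NU theory $\Delta$, with observations $W=\{b\}\cup\{\neg v:v\in V\}$, whose dependency graph contains $G$ as an induced subgraph and has no cycles other than those of $G$, and for which the following are equivalent:*

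1. *some loop $X$ of $G$ has $|X|=m$ and $\psi(X)=1$;*
2. *$\{b\}$ is a strong outlier of $\Delta$;*
3. *$\Delta$ has a strong outlier.*

**Proof.** Threshold functions have monotone circuits of polynomial size: if $\theta_{i,j}$ says that at least $j$ of the first $i$ inputs are true, then $\theta_{i,j}=\theta_{i-1,j}\vee(\theta_{i-1,j-1}\wedge y_i)$.

Move the negations of $\psi$ to its inputs by De Morgan's laws, computing each gate together with its complement. Then replace each $\neg y_v$ by the threshold $[\,|Y\setminus\{v\}|\ge m\,]$. The resulting monotone circuit $\psi^+$ agrees with $\psi$ on sets $Y$ of size $m$. Apply the construction above to
$$f_1(Y)=[\,|Y|\ge m\,]\wedge\psi^+(Y),\qquad f_2(Y)=[\,|Y|>m\,].$$

Arrange the letters in four layers: $b$ and the $p_g$, then the guards, then $e$, then $V$. Every arc not in $G$ goes to a later layer. This proves the assertion about the dependency graph.

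(1 ⇒ 2) Let $S=\{\neg t:t\in X\}$. Since $X$ is a loop, $X_t=X$ for all $t\in X$. We have $f_1(X)=1$ and $f_2(X)=0$, so by Lemma 3.2 the set $S$ is a strong witness for $\{b\}$.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Let $L$ have the strong witness $S$. No default concludes $\neg b$, so $S=\{\neg t:t\in X\}$ for a nonempty $X\subseteq V$. Put $X'=X\cup\{v\in V:\neg v\in L\}$. Choose $t$ in a component of $G[X]$ that no other component of $G[X]$ reaches. Then $X_t$ is this component, so it is a loop, and $X_t\subseteq X'_t$.

Condition 1 gives $(f_1\vee f_2)(X_t)=1$, and monotonicity gives $(f_1\vee f_2)(X'_t)=1$. If $b\notin L$, Lemma 3.2(b) now contradicts Condition 2. So $b\in L$, and Condition 2 gives $f_2(X'_t)=0$. Hence $f_2(X_t)=0$ and $f_1(X_t)=1$. That is, $|X_t|=m$ and $\psi(X_t)=1$. ∎

## 4. The tractability/intractability frontier for Strong Outlier Recognition

Section 4.1 gives the algorithm. Section 4.2 classifies the classes closed under directed minors, and Section 4.3 treats arbitrary classes.

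### 4.1. Theories with few loops

Lemma 5.7 of Angiulli et al. (2011) confines a strong witness to one component, which leaves all subsets of that component as candidates. We show that one candidate per observed loop suffices.

**Lemma 4.1.** *A set $L\subseteq W$ is a strong outlier iff $W|_K\setminus L$ is a strong witness for $L$ for some observed loop $K$.*

**Proof.** The if part is trivial. For the converse, let $S$ be a strong witness. Put $R=letter(W\setminus(S\cup L))$, and let $G'$ be the dependency graph with $R$ deleted. In a topological order of the components of $G'$, let $C$ be the first that meets $letter(S)$. Let $A$ be the set of vertices from which $C$ is reachable in $G'$. Put
$$S'=S|_C,\qquad Z=A\cup R.$$

By the choice of $C$, we have $S'\neq\emptyset$, and no literal of $S\setminus S'$ has its letter in $Z$. Every arc ending in $A$ starts in $Z$. Consider the two pairs
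$$(W\setminus S,\;W\setminus S')\quad\text{and}\quad(W\setminus(S\cup L),\;W\setminus(S'\cup L)).$$
The members of each pair agree on $Z$, and every letter of $R$ is observed in all four sets. So Lemma 3.1 applies to both pairs, and Conditions 1 and 2 pass from $S$ to $S'$.

Finally, $K=C\cap letter(W)$ is an observed loop. Since $C$ avoids $R$, we have $W|_K\subseteq S\cup L$, and thus $S'=W|_K\setminus L$. ∎

**Theorem 4.2.** *On NU theories, Strong Outlier Recognition can be solved in time $O(c\nu n^2)$. For fixed $k$, all strong outliers of size at most $k$ can be listed in time $O(c\nu n^{k+2})$. Both bounds are polynomial on $\mathrm{NU}(\mathcal C)$ whenever $\mathcal C$ has few loops.*

**Proof.** Let $G$ be the dependency graph. We list the observed loops by backtracking over $letter(W)$.

For $I\ne\emptyset$, an observed loop containing $I$ and avoiding $J$ exists iff $I$ lies in one component of $G-J$. Indeed, each loop avoiding $J$ lies in such a component, and each such component is a loop. For $I=\emptyset$, one exists iff $J\ne letter(W)$. Each test takes time $O(n)$, so the delay is $O(n^2)$.

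For each listed $K$, check in time $O(cn^2)$ whether $W|_K\setminus L$ is a strong witness for $L$. By Lemma 4.1, this decides recognition. For enumeration, repeat the procedure for the $O(n^k)$ sets $L$ of size at most $k$. If $\mathcal C$ has few loops with exponent $d$, summing over the components gives $\nu\le n^d$. ∎

By (1), Theorem 4.2 contains both Theorem 5.8 of Angiulli et al. (2011) and their bound $O(2^cn^{k+3})$.

### 4.2. Classes closed under directed minors

A *directed minor* (Kintali and Zhang, 2013) is obtained by repeatedly deleting a vertex or an arc, contracting a directed cycle, or contracting an arc that is the only one leaving its tail or the only one entering its head. Parallel arcs are merged, and arcs from a vertex to itself are discarded. The *bidirected star* $B_d$ has a center joined in both directions to each of $d$ leaves.

**Lemma 4.3.** *Let $d\ge1$. If a digraph $G$ with $r$ vertices has more than $r^d$ loops, then $B_d$ is a directed minor of $G$.*

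**Proof.** We use the lemma of Sauer (1972) and Shelah (1972): if a family of subsets of an $N$-set has more than $\sum_{i<d}\binom Ni$ members, then there is a $d$-set $X$ each of whose subsets is the intersection of $X$ with a member of the family.

Some vertex $x$ lies in more than $r^{d-1}\ge\sum_{i<d}\binom{r-1}{i}$ loops. Apply the lemma to these loops with $x$ removed. We obtain a $d$-set $X$ with $x\notin X$ and, for each $y\in X$, a loop $C_y\ni x$ with $C_y\cap X=\{y\}$.

In $G-X$, let $A$ be the set of vertices reachable from $x$, and let $A'$ be the set of vertices that reach $x$. The paths from $x$ to $y$ and back inside $C_y$ show that each $y\in X$ has an arc from $A$ and an arc to $A'$.

The set $A\cap A'$ is a loop, so repeated cycle contractions turn it into a single vertex, again called $x$. Now keep only:

- a tree directed away from $x$ that spans $\{x\}\cup(A\setminus A')$;
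- a tree directed towards $x$ that spans $\{x\}\cup(A'\setminus A)$;
- each $y\in X$, with the two arcs just found.

The trees share only $x$. Each vertex of $A\setminus A'$ has exactly one entering arc, and each vertex of $A'\setminus A$ has exactly one leaving arc. So both trees can be contracted into $x$, which leaves $B_d$. ∎

**Theorem 4.4.** *Let $\mathcal C$ be closed under directed minors, and fix $k\ge1$. If $\mathcal C$ omits some $B_d$, then Strong Outlier Recognition and Strong $k$-Outlier Existence on $\mathrm{NU}(\mathcal C)$ are in P. Otherwise both are NP-complete.*

**Proof.** In the first case, $\mathcal C$ has few loops by Lemma 4.3, and Theorem 4.2 applies. Consider the second case.

(Membership) See Section 2.3.

(Hardness) Let $\varphi$ be a circuit with $q\ge1$ inputs. Take $G=B_{2q}$ and $m=q+1$, and let $\psi$ evaluate $\varphi$ on the first $q$ leaves. The loops of size $m$ consist of the center and any $q$ leaves, and every subset of the first $q$ leaves can be padded to $q$ leaves with the others. So some loop of size $m$ satisfies $\psi$ iff $\varphi$ is satisfiable. The theory of Lemma 3.3 lies in $\mathrm{NU}(\mathcal C)$ and gives the reduction for both problems. ∎

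### 4.3. Arbitrary classes

In an arbitrary class we cannot pass to a star, so we make all the loops of a suitable size represent assignments. The tool is pairwise independent hashing (Carter and Wegman, 1979), used in the manner of Sipser (1983).

**Lemma 4.5.** *If $\mathcal F\subseteq\mathbb F_2^r$ has at least $2^q$ members, then there are affine maps $h_0,\dots,h_q:\mathbb F_2^r\to\mathbb F_2^q$ with $\bigcup_jh_j(\mathcal F)=\mathbb F_2^q$.*

**Proof.** The values of a uniformly random affine map at distinct points are uniform and pairwise independent. Fix $z\in\mathbb F_2^q$, and let $N$ count its preimages in $\mathcal F$. Then $\mu=\mathbb E N\ge1$ and $\mathbb E N^2\le\mu+\mu^2$. By Cauchy–Schwarz,
$$\Pr[N>0]\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12.$$
So $q+1$ independent maps all miss $z$ with probability at most $2^{-q-1}$. They leave some $z$ uncovered with probability at most $1/2$. ∎

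**Lemma 4.6.** *Let $G\in\mathcal C$ be strongly connected with $r$ vertices, and put $q=\lfloor\log_2(\lambda(G)/r)\rfloor$. There is an advice string of length $O(r^3)$ with which a fixed polynomial-time algorithm maps every $q$-input circuit $\varphi$ to a theory $\Delta\in\mathrm{NU}(\mathcal C)$ such that $\nu\le r2^{q+1}$ and the following are equivalent: $\varphi$ is satisfiable; $\{b\}$ is a strong outlier of $\Delta$; $\Delta$ has a strong outlier.*

**Proof.** For some $m$, at least $\lambda(G)/r\ge2^q$ loops have size $m$. Apply Lemma 4.5 to their characteristic vectors. The advice consists of $G$, $m$ and $h_0,\dots,h_q$. It has length $O(r^3)$ because $q\le r$.

Put $\psi(Y)=\bigvee_j\varphi(h_j(Y))$. Some loop of size $m$ satisfies $\psi$ iff $\varphi$ is satisfiable. Now apply Lemma 3.3. The observed loops of the resulting theory are $\{b\}$ and the loops of $G$, so $\nu=\lambda(G)+1\le r2^{q+1}$. ∎

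**Theorem 4.7.** *Let $\mathcal C$ be any class that does not have few loops. Let $\Pi$ be Strong Outlier Recognition, or Strong $k$-Outlier Existence for a fixed $k\ge1$, on $\mathrm{NU}(\mathcal C)$.*

*(a) Under Hypothesis H, $\Pi$ has no circuits of polynomial size, and hence is not in P.*

*(b) If $\Pi$ can be solved in time $\nu^\alpha n^{O(1)}$ for a constant $\alpha\ge0$, then for infinitely many $q$ the satisfiability of $q$-input circuits of length $s$ can be decided in time $2^{\alpha q+o(q)}s^{O(1)}$, with $2^{o(q)}$ bits of advice depending only on $q$.*

**Proof.** For every $i\ge2$, choose a strongly connected $G_i\in\mathcal C$ with $r_i$ vertices and $\lambda(G_i)>r_i^{\,i}$. Necessarily $r_i\ge2$. The number $q_i$ of Lemma 4.6 satisfies
$$q_i+1>(i-1)\log_2r_i.$$
Hence $q_i\to\infty$ and $r_i=2^{o(q_i)}$. Pass to a subsequence on which the $q_i$ are distinct.

Lemma 4.6 reduces satisfiability for $q_i$ inputs to $\Pi$, with advice of length $2^{o(q_i)}$. The reduction takes time $(r_i+s)^{O(1)}=2^{o(q_i)}s^{O(1)}$, which also bounds $n$, and it has $\nu\le2^{q_i+o(q_i)}$. This proves (b).

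If $\Pi$ had circuits of polynomial size, then composing them with the reduction and fixing the advice would give $\mathrm{sat}(q_i,s)\le2^{o(q_i)}s^{O(1)}$ for all $s\ge q_i$. This contradicts H and proves (a). ∎

Thus, under H, Strong Outlier Recognition on $\mathrm{NU}(\mathcal C)$ is in P **if and only if** $\mathcal C$ has few loops. The next result shows that no weaker hypothesis gives statement (a) for all classes.

**Proposition 4.8.** *If H is false, then Strong Outlier Recognition has circuits of polynomial size on $\mathrm{NU}(\mathcal C)$ for some $\mathcal C$ that does not have few loops.*

**Proof.** Let $Q,d,\varepsilon$ violate H. For $q\in Q$, form $G_q$ from $B_q$ by attaching at the center a directed cycle of length $t_q=\lceil2^{\varepsilon(q)q}\rceil+2$. This digraph has $2^{o(q)}$ vertices and at least $2^q$ loops. So $\mathcal C=\{G_q:q\in Q\}$ does not have few loops.

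By Lemma 4.1, we must decide whether $W|_C\setminus L$ is a strong witness for some loop $C$. Singletons are checked directly. Any other loop lies in a component $G_q$ with $q,t_q\le n$. It consists of the center, a set of leaves, and either all or none of the rest of the cycle.

Fix the component and the choice for the cycle. As a function of the set of leaves, the check is computed by a $q$-input circuit of length $s=n^{O(1)}$, constructible in polynomial time. Its satisfiability is decided by a circuit of size at most $2^{\varepsilon(q)q}s^d\le ns^d$. Only polynomially many pairs $(q,s)$ arise for a given $n$, so all these circuits fit in advice of polynomial length. ∎

## 5. Enumerating strong outliers of unbounded size

Theorem 4.2, like the algorithm of Angiulli et al. (2011), bounds the size of the outliers. To relax this bound we need two lemmas on the choice of the observations to be kept.

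**Lemma 5.1.** *Let $D$ be a set of NU defaults, $\ell$ a literal, and $J,U$ sets of literals whose union is consistent. One can decide in polynomial time whether $(D,M)\not\models\ell$ for some $M$ with $J\subseteq M\subseteq J\cup U$.*

**Proof.** For every $u\in U$, take a fresh letter $u^*$ and add to $D$ the NU defaults
$$\top\leadsto u^*,\qquad\top\leadsto\neg u^*,\qquad u^*\leadsto u.$$
Call the result $D^*$. By Proposition 2.1, it suffices to show that $M$ exists iff $(D^*,J)\not\models\ell$.

Let $E$ be an extension of $(D,M)$ without $\ell$. Add $u^*$ for $u\in U\cap M$, and $\neg u^*$ for $u\in U\setminus M$. The result is closed and grounded in $(D^*,J)$, and omits $\ell$.

Conversely, take an extension of $(D^*,J)$ without $\ell$, and delete its literals on fresh letters to get $E$. Put $M=J\cup(U\cap E)$. The set $E$ is closed under $D$. A chain for a literal of $E$ either uses only $D$, or begins with $\top\leadsto u^*\leadsto u$ for some $u\in M$ and then uses only $D$. So $E$ is grounded in $(D,M)$. ∎

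**Lemma 5.2.** *Let $M_1,M_2\subseteq W$ contain the same negative literals. If $(D,M_1)\not\models\ell$ and $(D,M_2)\not\models\ell$, then $(D,M_1\cup M_2)\not\models\ell$.*

**Proof.** Let $E_i$ be an extension of $(D,M_i)$ without $\ell$. Obtain $E$ from $E_1\cup E_2$ by deleting $\neg v$ whenever $v$ is also present. Then $E$ is consistent and omits $\ell$. It contains $M_1\cup M_2$, since each negative literal of this union belongs to both $E_1$ and $E_2$.

If a prerequisite is in $E\cup\{\top\}$, then it is in some $E_i\cup\{\top\}$. The letter of the conclusion is then decided in $E_i$, and hence in $E$. So $E$ is closed. Each literal of $E\setminus(M_1\cup M_2)$ has a chain in some $E_i$. The earlier literals of this chain are positive, so they are not deleted. Thus $E$ is grounded. ∎

**Theorem 5.3.**

*(a) On NU theories of tightness 1, all strong outliers can be listed with polynomial delay.*

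*(b) For fixed $c$ and $k$, on NU theories of tightness at most $c$, all strong outliers with at most $k$ negative literals, and any number of positive ones, can be listed with polynomial delay.*

**Proof.** We use backtracking over $W$. In case (b), we first run through the $O(n^k)$ choices for the negative part of the outlier. For each choice we backtrack over the positive literals only.

It remains to give the extension test. Given a partition $W=I\cup J\cup U$, we must decide whether some strong outlier $L$ satisfies $I\subseteq L\subseteq I\cup U$. In case (b), all literals of $U$ are positive.

By Lemma 4.1, it suffices to try the at most $2^cn$ nonempty sets $S\subseteq W\setminus I$ whose letters lie in one component. Discard those that violate Condition 1. For a remaining $S$, put $J'=J\setminus S$ and $U'=U\setminus S$. Call $M$ *safe for* $\ell$ if $(D,M)\not\models\neg\ell$. Writing $M=W\setminus(S\cup L)$, we need a set $M$ with $J'\subseteq M\subseteq J'\cup U'$ that is safe for every $\ell\in S$.

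In case (a), $S$ is a singleton, and Lemma 5.1 decides this.

In case (b), repeat the following step as long as possible. If, for some $u\in U'$ and $\ell\in S$, no set between $J'\cup\{u\}$ and $J'\cup U'$ is safe for $\ell$, then delete $u$ from $U'$. By Lemma 5.1 this takes polynomial time, and it never deletes a member of a solution $M$.

If $U'$ is empty at the end, test the only candidate $J'$ directly. Otherwise, for every $\ell\in S$, the set $J'\cup U'$ is a union of sets that are safe for $\ell$ and have the same negative literals. By Lemma 5.2, it is a solution. ∎

The bound on negative literals cannot be removed from (b) unless P = NP.

**Theorem 5.4.** *Deciding whether an NU theory of tightness 2 has a strong outlier, with no bound on its size, is NP-complete.*

**Proof.** (Membership) Guess $L$ and $S$.

(Hardness) Let $\Phi$ be a CNF formula with variables $x_i$ and clauses $C_j$. Take letters $p_z,v_z$ for every literal $z$ over these variables, together with letters $c_j,d_i,a_1,a_2,s_1,s_2,b$. Let $W$ consist of $b,s_1,s_2$ and all the literals $\neg v_z$. The defaults are:

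- $s_1\leadsto s_2$ and $s_2\leadsto s_1$;
- $b\leadsto a_h$ and $a_h\leadsto\neg s_h$, for $h=1,2$;
- $\top\leadsto p_z$, $\;\top\leadsto\neg p_z$, $\;p_z\leadsto v_z$ and $v_z\leadsto a_2$, for every $z$;
- $\top\leadsto c_j$ and $c_j\leadsto a_1$, for every $j$, and $v_z\leadsto\neg c_j$, for every $z\in C_j$;
- $\top\leadsto d_i$, $\;d_i\leadsto a_2$, $\;p_{x_i}\leadsto\neg d_i$ and $p_{\neg x_i}\leadsto\neg d_i$, for every $i$.

The only cycle is the one on $s_1,s_2$. No default concludes $\neg b$, $\neg a_h$ or $\neg v_z$. When neither $s_1$ nor $s_2$ is observed, neither has a chain, so an extension contains $\neg s_h$ iff it contains $a_h$. We show that $\Phi$ is satisfiable iff there is a strong outlier.

(Only if part) Let $T$ be the set of literals true in a satisfying assignment. Put $S=\{s_1,s_2\}$ and $L=\{b\}\cup\{\neg v_z:z\in T\}$. Condition 1 holds because $b$ forces $a_1$ and $a_2$.

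Let $M=W\setminus(S\cup L)$. Add to $M$ the letters $p_z,v_z$ for $z\in T$, and all the $\neg c_j$. This set is grounded, and any completion omits $a_1$. Alternatively, add to $M$ the literals $\neg p_z$ for $z\in T$, $\;p_z$ for $z\notin T$, and all the $\neg d_i$. This set is grounded too, and any completion omits $b$, every $v_z$ and every $d_i$, hence also $a_2$. So Condition 2 holds.

(If part) Let $L$ have the strong witness $S$. Clearly $b\notin S$. Also $\neg v_z\notin S$, since completing $(W\setminus S)\cup\{\neg p_z\}$ gives an extension without $v_z$. If $S=\{s_h\}$, then $W$ is grounded in $(D,W\setminus S)$, and its completion violates Condition 1. Hence $S=\{s_1,s_2\}$.

Put $T=\{z:\neg v_z\in L\}$. By Condition 2, for $h=1,2$ the theory $(D,W\setminus(S\cup L))$ has an extension $E_h$ without $a_h$.

The extension $E_1$ contains no $c_j$, so it contains every $\neg c_j$. For each $j$ it therefore contains some $v_z$ with $z\in C_j$, and then $z\in T$. So $T$ meets every clause.

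The extension $E_2$ contains no $d_i$ and no $v_z$. For each $i$ it therefore contains $\neg d_i$, and thus $p_z$ for some $z\in\{x_i,\neg x_i\}$. By closure $\neg v_z\in E_2$, so $\neg v_z$ is still observed and $z\notin T$. Thus $T$ has no complementary pair, and $\Phi$ is satisfiable. ∎

## 6. A technical discussion of the frontier

The two sides of the frontier rest on the same fact: an observation that is kept cuts every path through its letter. On one side, a witness can be shrunk to a single component of the graph that remains (Lemma 4.1). On the other, acyclic defaults can evaluate any circuit on the set of letters that still reach a given one (Lemmas 3.2 and 3.3). Searching the loops of a component is then as hard as searching a comparable number of inputs of a circuit.

Three remarks delimit the results.

- Like bounded tightness, our classes restrict the components and leave the arcs between them free. Restrictions on the whole theory, such as the bounded treewidth used by Fichte et al. (2017) for computing extensions, are not classified here. Neither are restrictions on signs.
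- Theorem 5.3 needs bounded tightness. We do not prove polynomial delay for outliers of unbounded size on every class with few loops.
- Theorem 5.3(a) is consistent with Theorem 6.2 of Angiulli et al. (2011), whose reduction shows that existence is NP-hard at tightness 1 when a size bound is part of the input. Our algorithm does not list outliers in order of size.

## 7. Conclusions

Strong outliers of NU theories can be recognized in polynomial time whenever the dependency graph has polynomially many loops, a condition much weaker than bounded tightness. Among restrictions on the shape of the components, this condition is exact for minor-closed classes if P ≠ NP, and for all classes under Hypothesis H. If P ≠ NP, the frontier for listing all strong outliers with polynomial delay lies between tightness 1 and tightness 2. By negating every literal, the results carry over to dual normal unary theories, with the roles of positive and negative literals exchanged.
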